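\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}

\title{Malign Overfitting Beyond Linear Models:\\
The Price of Invariant Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
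Wald, Yona, Shalit and Carmon proved that a rule which fits its training data with a linear classifier can be forced to rely on spurious features. They left open whether nonlinear models face the same obstacle.

We answer this question for arbitrary classifiers and learning rules. Our Gaussian model contains theirs and allows any number of environments and nonlinear tasks. We identify an explicit quantity $K$, the total squared margin that is demanded on the training set but cannot be learned from it. To leading order, learning an invariant interpolator requires first-layer width $K$, whatever the depth, activations and weights. It also requires memorizing $Kd/2$ nats of the $d$-dimensional training data, whatever the architecture. Explicit algorithms attain both bounds, including their constants. The price can be linear in the sample size even when a linear invariant interpolator exists and linear rules achieve each of the two goals separately. We also show that four extra ReLU units remove the obstruction in the original examples, and that deep networks of any width can fail when they minimize standard invariance objectives with small weight decay.
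\end{abstract}

\section{Introduction}

A classifier deployed across hospitals or demographic groups should not depend on correlations that change from one to the next. Many training objectives aim at this kind of invariance \cite{irm,rex,hardt,dro}. Their benefit often disappears in models that are large enough to fit the training set \cite{dro,sagawa,veldanda}. This raises the question of whether we need better objectives, or whether fitting the data is itself the problem.

Wald et al.~\cite{wald} showed that for linear classifiers it can be the latter. In their two-environment Gaussian model, an invariant interpolator exists and invariance is learnable, yet every rule that separates the data with a prescribed margin fails to be invariant. They expected this to extend to nonlinear classifiers, which are the models that motivated their study, and left the extension open. An unconditional extension is impossible, since an unrestricted model can carve out an exception around each training point. The question is therefore quantitative: \emph{how large must a model be before interpolation stops precluding invariance?}

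We determine this size. Each training example $i$ has an explicit \emph{learnable squared margin} $\ell_i$. It is the squared distance to the opposite class in the worst environment, minus the learner's uncertainty about where that class lies. Margin beyond this level has to be obtained by memorizing the example's noise, and these costs add up. For target margins $\gamma_1,\dots,\gamma_N$, the total is
\[
K=\sum_{i=1}^N\,[\gamma_i^2-\ell_i]_+ .
\]
To leading order, the least first-layer width at which an invariant interpolator can be learned is $K$, and the least information that the model must retain about its training set is $Kd/2$ nats. The width law holds in the overparameterized regime $d\gg N$. The information law also holds for $N\gg d$, and it lower bounds the size of every finite-precision model, including convolutional networks and transformers.

In the model of \cite{wald}, the answer depends on $N\gamma^2$, where $\gamma$ is the common margin. Their theorem concerns $N\gamma^2\le 1/16$, and in their examples four additional ReLU units restore invariance. On the other hand, for every width and every sufficiently small positive margin, there are instances of their model in which all interpolating rules of that width fail, at any depth. These instances have a \emph{linear} invariant interpolator with the required margin, so the obstacle is one of learning rather than of expressive power. For accuracy on the training groups, the worst-case price is of the order of the group imbalance ratio.

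\textbf{Paper organization.} Section~\ref{sec:main} states the main result. Section~\ref{sec:neg} presents the lower bounds and Section~\ref{sec:pos} the matching algorithm. Section~\ref{sec:relu} treats ReLU networks, and Section~\ref{sec:disc} discusses related work and limitations. The appendix contains complete proofs.

\section{Statement of Main Result}\label{sec:main}

\subsection{Preliminaries}

\paragraph{Data model.}
An input is a noisy embedding of a low-dimensional code, which holds the core and spurious features. Logarithms are natural and $[z]_+=\max\{z,0\}$.

\begin{definition}[Latent Environment Problem]\label{def:model}
Let $T_{+1},T_{-1}$ be disjoint nonempty compact subsets of the ball of radius $1/2$ about the origin in $\R^m$. The set $T_y$ contains the codes that class $y$ can have in any environment. Let $T$ be their union and $y(t)$ the label of $t\in T$. Fix labels $y_1,\dots,y_N$ and codes $s_i\in T_{y_i}$ that span $\R^m$. The training inputs are
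\[
x_i=Us_i+n_i,\qquad n_i\sim\N(0,I_d/d),
\]
where $U$ is uniform over $d\times m$ matrices with orthonormal columns, and $U,n_1,\dots,n_N$ are independent. Let $X\in\R^{N\times d}$ have rows $x_i$. A \emph{learning rule} is a randomized measurable map from $X$ to a description of a classifier $f:\R^d\to\{\pm1\}$. It may depend on the labels, the codes and $T_{\pm1}$, but not on $U$.\footnote{Descriptions lie in a standard Borel space, and $(f,x)\mapsto f(x)$ is measurable. Our lower bounds extend to random or hidden codes by conditioning on them.}
\end{definition}

The \emph{two-environment problem} of \cite{wald}, with noise variance $1/d$ and conditional on the labels, is the case $m=2$ with
\begin{equation}\label{eq:two}
T_y=\{y(r_c,\theta r_s):\theta\in[-1,1]\},\qquad
s_i=y_i(r_c,\theta_e r_s)\ \text{ for the $N_e$ examples of environment }e\in\{1,2\}.
\end{equation}
The core and spurious signals are $\mu_c=r_cUe_1$ and $\mu_s=r_sUe_2$. Here the label and the environment of an example determine its code.

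\paragraph{Robust performance metric.}
We measure invariance by the worst error over codes,
\[
\Err(f)=\sup_{t\in T}\ \Prob_{n\sim\N(0,I_d/d)}\big(f(Ut+n)\ne y(t)\big).
\]
The robust error of \cite{wald} averages the two classes within an environment, so it lies between $\Err(f)/2$ and $\Err(f)$.

\paragraph{Margin.}
A classifier has \emph{margins} $\gamma=(\gamma_1,\dots,\gamma_N)$ if $f(x)=y_i$ whenever $\norm{x-x_i}<\gamma_i$. A scalar stands for a constant vector. For linear classifiers, this is the normalized margin of \cite{wald}.

\paragraph{Model size.}
A rule has \emph{width} $k$ if it outputs $f(x)=F(Wx)$ with $W\in\R^{k\times d}$. Both $W$ and the measurable function $F$ are learned, and neither is otherwise restricted. This covers every feedforward network with $k$ units in its first layer. The \emph{memorization} of a rule is $\Mem=I(f;X\mid U)$, the information it keeps about the sample beyond the data distribution \cite{brown,fkl}. A model stored in $B$ bits has $\Mem\le B\log2$.

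\begin{definition}[Margin deficit]\label{def:K}
Let $\Sigma=\sum_i s_is_i^\top$ and $v(t)=t^\top(I+\Sigma)^{-1}t$. The learnable squared margins and the margin deficit are
\[
\ell_i=\min_{t\in T_{-y_i}}\big\{\norm{s_i-t}^2-v(t)\big\},\qquad
K(\gamma)=\sum_{i=1}^N\big[\,[\gamma_i]_+^2-\ell_i\,\big]_+ .
\]
\end{definition}

As $d\to\infty$, the quantity $v(t)$ is the squared length of the part of the signal $Ut$ that the data do not reveal. Write $\bar v=\max_{t\in T}v(t)\le1/4$. We also use two measures of separation between the classes, both positive:
\[
\gamma_*=\tfrac12\dist(T_{+1},T_{-1}),\qquad
\Delta^2=\min_{t\in T_{+1},\,t'\in T_{-1}}\big\{\norm{t-t'}^2-v(t-t')\big\}.
\]

\subsection{Main Result}

Throughout, $\eta,\delta\in(0,1/4]$, and $C_0$ is a sufficiently large universal constant in the condition
\begin{equation}\label{eq:d}
d\ \ge\ C_0\,\eta^{-2}\big(m+\log(N/\delta)\big).
\end{equation}

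\begin{theorem}\label{thm:main}
Consider a Latent Environment Problem satisfying \eqref{eq:d}, with $\eta\le\Delta$ and target margins $0\le\gamma_i\le\gamma_*-\eta$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Each goal alone is cheap.} There are two rules of width $m$ with $\Mem\le\frac{md}2\log(1+6/\eta)$. One attains $\Err\le\delta$ and the other attains margins $\gamma$. Moreover, a classifier of width $m$ that depends only on $U$ attains both. Each statement holds with probability at least $1-\delta$.

\item \textbf{Together they cost at least $K$.} If a rule has width
\begin{equation}\label{eq:wlb}
k<\frac{K(\gamma-\eta)-m}{\big(1+\eta+3\sqrt{N/d}\big)^2},
\end{equation}
then the probability that its output has margins $\gamma$ and $\Err\le1-\delta$ is at most $\delta$. If a rule of any form makes this probability at least $1-\delta$, then
\begin{equation}\label{eq:mlb}
\Mem\ \ge\ (1-2\delta)(1-\eta)\,\frac d2\,\Big(K\big(\gamma-\eta-\tfrac{\bar v}2\big)-3m\Big)-\log2 .
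\end{equation}

\item \textbf{Paying $K$ suffices.} There are two rules that attain margins $\gamma$ and $\Err\le\delta$ with probability at least $1-\delta$. The first has width $\lceil K(\gamma+\eta)\rceil+m$. The second has
\begin{equation}\label{eq:mub}
\Mem\ \le\ \frac d2\Big(\frac{K(\gamma+\eta)}{1-\bar v}+m\log(1+6/\eta)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

To compare the bounds, take a common margin $\gamma$ with $K=K(\gamma)$ of order $N\gamma^2$, and let $\delta\to0$, $\eta\ll\gamma$ and $K\gg m\log(1/\eta)$. If $d\gg N$, the optimal width is $(1+o(1))K$, and across this threshold the best error of an interpolating rule drops from nearly $1$ to nearly $0$. If $\bar v\ll\gamma$, the optimal memorization is $(1+o(1))Kd/2$. The following corollary shows that $K$ is of order $N\gamma^2$ in the model of \cite{wald} when the first environment is large.

\begin{corollary}\label{cor:two}
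In the two-environment problem, fix $\gamma\in(0,10^{-3}]$, $\theta_1=1$, $\theta_2\in[-1,1)$, $N_1\ge1$ and $1\le N_2\le(16\gamma(1-\theta_2))^{-2}$. Let $r_c=2\gamma$ and $r_s=16\gamma$. The following hold for all sufficiently large $d$, where ``attains'' means with probability at least $0.99$.
\begin{enumerate}[leftmargin=*]
\item One linear rule attains $\Err\le0.01$, another attains margin $\gamma$, and the linear classifier $\mu_c$ attains both.
\item For every rule of width $k<N_1\gamma^2/2-2$, with probability at least $0.99$ the output lacks margin $\gamma$ or has $\Err>0.99$. Every rule that attains margin $\gamma$ together with $\Err\le0.99$ has $\Mem\ge d(N_1\gamma^2/12-2)$.
\item A rule of width at most $N\gamma^2+6$ attains margin $\gamma$ together with $\Err\le0.01$.
\end{enumerate}
\end{corollary}

With $\gamma$ and $N_2$ fixed and $N_1$ growing, an invariant interpolating rule thus needs $\Omega(N)$ first-layer units and $\Omega(Nd)$ bits, although a single linear unit represents a solution.

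The deficit also has a simple worst-case description. Suppose that each code in $T$ occurs, up to sign, at least $N_{\min}$ times in the training set, so that $\Err$ is the worst-group error. Then $\bar v\le1/N_{\min}$. Since $\ell_i\ge4\gamma_*^2-\bar v$, all margins up to $\gamma_*$ satisfy
\[
K(\gamma)\le N/N_{\min}.
\]
This is tight up to a universal constant. Take $\theta_2=-1$, $N_1\ge N_2$ and $\gamma=10^{-3}/\sqrt{N_2}$ in Corollary~\ref{cor:two}, whose lower bound then uses only the four training groups.

Theorem~\ref{thm:main} follows from Propositions~\ref{prop:width}, \ref{prop:info} and~\ref{prop:pos} below; see Appendix~\ref{app:main}.

\section{Interpolation Precludes Invariance Below the Threshold}\label{sec:neg}

The lower bounds do not need the assumptions involving $\gamma_*$ and $\Delta$.

\begin{proposition}\label{prop:width}
Assume \eqref{eq:d} and let $\gamma\in[0,1/2]^N$. If the width of a rule satisfies \eqref{eq:wlb}, then the probability that its output has margins $\gamma$ and $\Err\le1-\delta$ is at most $\delta$.
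\end{proposition}

\begin{proof}[Proof sketch]
The data reveal $U$ only through the sufficient statistic $\sum_ix_is_i^\top$, whose columns span an $m$-dimensional subspace $V$. Let $M=\Sigma(I+\Sigma)^{-1}$. In suitable coordinates on $V$, the training input $x_i$ lies near $M^{-1/2}s_i$, while a test input with code $t$ lies near $M^{1/2}t$. The squared distance between these points is
\begin{equation}\label{eq:identity}
\norm{M^{-1/2}s_i-M^{1/2}t}^2=\norm{s_i-t}^2-v(t)+h_i,\qquad h_i=s_i^\top\Sigma^{-1}s_i,
\end{equation}
and $\sum_ih_i=m$. Outside $V$, the test input points in a uniformly random direction, so a narrow first layer barely sees it. To keep $x_i$ at distance $\gamma_i$ from such inputs, the layer must retain about $\gamma_i^2-\ell_i$ of the squared norm of the noise in $x_i$. The noise vectors are nearly orthonormal, so $k$ directions retain about $k$ in total. The full proof is in Appendix~\ref{app:width}.
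\end{proof}

\begin{proposition}\label{prop:info}
Assume \eqref{eq:d} and let $\gamma\in[0,1/2]^N$. If a rule attains margins $\gamma$ and $\Err\le1-\delta$ with probability at least $1-\delta$, then it satisfies \eqref{eq:mlb}.
\end{proposition}

\begin{proof}[Proof sketch]
Consider the test code that is worst for example $i$. If $f$ is sometimes correct on this code, then it assigns the label $-y_i$ along a non-negligible set of directions in $V^\perp$. The noise in $x_i$ must stay at distance about $(\gamma_i^2-\ell_i)^{1/2}$ from that set. By spherical concentration, fresh noise would do so with probability at most about $\exp(-d(\gamma_i^2-\ell_i)/2)$. Conditioning on the sufficient statistic makes the noise vectors dependent, but the Brascamp--Lieb inequality still lets us multiply these probabilities, with a loss controlled by $m$. A change of measure gives the information bound. The full proof is in Appendix~\ref{app:info}.
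\end{proof}

\section{An Invariant Interpolating Estimator at the Threshold}\label{sec:pos}

Algorithm~\ref{alg} uses $m$ features to learn the signal. It also gives each training example a \emph{key}, a direction along which that example stands out from test inputs by just enough to cover its deficit. In the narrow variant, all keys share a subspace of dimension about $K$. In the noisy variant, each key is a heavily perturbed copy of its example's noise.

Let $S\in\R^{N\times m}$ have rows $s_i$, and set
\begin{equation}\label{eq:notation}
H=S\Sigma^{-1}S^\top,\qquad \Lambda=S\Sigma^{-1}M^{1/2},\qquad Q=X^\top\Lambda,\qquad a_i=M^{-1/2}s_i,\qquad b_t=M^{1/2}t .
\end{equation}

\begin{algorithm}[ht]
\caption{Memorizing the Margin Deficit}\label{alg}
\begin{algorithmic}[1]
\State Let $\eps=\eta/6$ and $g_i=[(\gamma_i+\eta)^2-\ell_i]_+$.
\State \emph{Narrow variant:} take an orthogonal projection $\Pi$ on $\R^N$ of rank $\lceil\sum_ig_i\rceil$ with $\Pi_{ii}\ge g_i$. Let $E=(\col\Pi+\col S)\cap(\col S)^\perp$. Let $c_i$ be the normalized projection of $e_i$ onto $E$ (zero if the projection vanishes). Set $\tau=\tau_i=0$.
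\Statex \emph{Noisy variant:} set $c_i=\sqrt{g_i}\,(I-H)e_i$, $\tau_i=\sqrt{1-g_i}$ and $\tau=\sqrt\eps$.
\State Draw $Z'\in\R^{d\times m}$ and $w_1',\dots,w_N'\in\R^d$ with independent $\N(0,1/d)$ entries.
\State Set $Z=Q+\tau Z'$, $w_i=X^\top c_i+\tau_iw_i'$, $\alpha_i=\inp{c_i}{e_i}$ and $\Phi_i(x)=(Z^\top x,\inp{w_i}{x})$.
\State Give the label $y_i$ to the region $A_i$ and the label $y(t)$ to the region $B_t$, where
\[
A_i=\{x:\norm{\Phi_i(x)-(a_i,\alpha_i)}\le\gamma_i+3\eps\},\qquad
B_t=\{x:\max_j\norm{\Phi_j(x)-(b_t,0)}\le2\eps\}.
\]
\State Return the classifier that is $+1$ on the regions labeled $+1$, and $-1$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pos}
Under the assumptions of Theorem~\ref{thm:main}, and for every fixed $U$, both variants of Algorithm~\ref{alg} attain margins $\gamma$ and $\Err\le\delta$ with probability at least $1-\delta$. The narrow variant has width $\lceil K(\gamma+\eta)\rceil+m$, and the noisy variant satisfies \eqref{eq:mub}.
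\end{proposition}

\begin{proof}[Proof sketch]
The region $A_i$ contains the ball of radius $\gamma_i$ about $x_i$, and $B_t$ contains most test inputs with code $t$. The keys satisfy $\alpha_i^2\ge g_i-h_i$. By \eqref{eq:identity}, this keeps regions with opposite labels disjoint. The projection $\Pi$ exists by the Schur--Horn theorem, and a noisy key carries at most $-\frac d2\log(1-g_i)$ nats. Appendix~\ref{app:pos} gives the full proof, and shows that $F$ in the narrow variant can be taken to be a ReLU network.
\end{proof}

\section{Implications for ReLU Networks}\label{sec:relu}

\paragraph{Making a given classifier interpolate.}
Algorithm~\ref{alg} uses the codes to obtain the optimal constant. When the signals are weak, $O(N\gamma^2+1)$ units in one hidden layer suffice without this knowledge.

\begin{proposition}\label{prop:patch}
Let $d\ge100N$, $\gamma\in(0,1/4]$ and $R=\max_{t\in T}\norm t$. There is a randomized procedure that takes the labeled inputs and any learned continuous score $\varphi$, and adds at most $64N\gamma^2+4$ ReLU units to $\varphi$. With probability at least $1-32mR^2-e^{-d/200}$, the resulting score $\psi$ is such that $\sign\psi$ has margin $\gamma$ and
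\[
\Err(\sign\psi)\le\Err(\sign\varphi)+2Ne^{-d/(64N)}.
\]
If $\gamma\le1/(4\sqrt N)$, four units suffice.
\end{proposition}

The instances constructed for \cite[Theorem~1]{wald} have $R^2=O(1/N)$, $d\ge N^2$ and $\gamma\le1/(4\sqrt N)$. In those instances, adding four units to their two-stage estimator gives an invariant interpolator with probability $1-O(1/N)$ whenever that estimator succeeds.

\paragraph{Weight decay fails at every width.}
A wide network has the capacity to cover the deficit, but standard objectives need not use it. Consider networks $\varphi(x)=W_L[\,\cdots[W_1x]_+\cdots]_+$ of depth $L\ge2$, with all hidden widths at least two. Let $q=\min_iy_i\varphi(x_i)$. Call a continuous function $\mathcal L$ of the training outputs \emph{admissible} if, for constants $c,C>0$ independent of $d$,
\[
\mathcal L\ge c\log(1+e^{-q})\ \text{ for all }q,\qquad \mathcal L\le Ce^{-q}\ \text{ for }q\ge0 .
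\]
The logistic loss is admissible. It remains so with positive example weights, with group DRO \cite{dro}, and with an IRMv1 \cite{irm} or V-REx \cite{rex} penalty of any fixed strength. For the two-environment problem with $\theta_1=1$ and $\theta_2\in[-1,1)$, define
\begin{equation}\label{eq:kappa}
\kappa=r_c^2/r_s^2+N_2(1-\theta_2)^2r_c^2 .
\end{equation}

\begin{proposition}\label{prop:wd}
Suppose that $2\sqrt\kappa+2/(r_c\sqrt{N_1})<2^{-L/2}$ and that $\mathcal L$ is admissible. There is $\lambda_0>0$ such that the following holds for every $\lambda\in(0,\lambda_0)$ and all hidden widths, which may depend on $d$. Any rule that returns a global minimizer of $\mathcal L+\lambda\sum_l\norm{W_l}_F^2$ has $\Err(\sign\varphi)\to1$ in probability as $d\to\infty$.
\end{proposition}

The reason is that a first layer of unit Frobenius norm retains no more noise than a single unit can. Both propositions are proved in Appendix~\ref{app:relu}.

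\section{Discussion and Additional Related Work}\label{sec:disc}

The closest work is \cite{wald}, from which we take the question and the use of rotational symmetry to hide the unlearned part of the signal. Other analyses of spurious features concern particular linear estimators \cite{sagawa,lai} or particular training dynamics \cite{labonte}. Schmidt et al.~\cite{schmidt} showed that in a Gaussian model, learning a large margin on the population takes more data than learning to classify. Our bounds quantify the cost of having such a margin on the training set alone. They also show how group-dependent margins \cite{kini} can help, since an example with $\gamma_i^2\le\ell_i$ contributes nothing to $K$.

Laws of robustness \cite{bln,bs,shmalo,vonberg} show that smooth or stable models need to be large in order to fit noisy labels, or to fit below the best population risk in their class. Robust memorization bounds \cite{egosi,kim} concern the size needed to fit worst-case datasets. Those results rule out the \emph{existence} of a small robust interpolator, whereas in our problems one exists. Our width bound builds on the projection argument of Bubeck, Li and Nagaraj~\cite{bln}, and Proposition~\ref{prop:patch} adapts their construction with one neuron per block of examples.

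The use of isoperimetry to bound model size appears in \cite{bs}. Our information bound is also related to the space bounds for distance-sensitive Bloom filters of Goswami et al.~\cite{goswami}, since an invariant interpolator has to act as such a filter. Brown et al.~\cite{brown} and Feldman et al.~\cite{fkl} show that accuracy alone can force memorization of examples from rare subpopulations. In Corollary~\ref{cor:two}, accuracy alone costs $O(d)$ nats, and the additional cost grows with the size of the \emph{majority} group.

Our analysis assumes isotropic Gaussian noise and a linear embedding of the codes. The width bound is sharp when $d\gg N$, and the information bound is sharp when $\bar v\ll\gamma$. Proposition~\ref{prop:wd} concerns global minimizers and does not describe gradient descent trajectories. Natural next steps are to find the deficit under anisotropic noise, and to find a gradient-based method that attains it.

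\begin{thebibliography}{99}\small
\bibitem{irm} M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
\bibitem{barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem{bln} S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem{bs} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{egosi} A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
\bibitem{fkl} V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
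\bibitem{goswami} M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen. Distance sensitive Bloom filters without false negatives. \emph{SODA}, 2017.
\bibitem{hardt} M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem{horn} A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} 76, 1954.
\bibitem{kim} Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. \emph{NeurIPS}, 2025.
\bibitem{kini} G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. \emph{NeurIPS}, 2021.
\bibitem{rex} D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). \emph{ICML}, 2021.
\bibitem{labonte} T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
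\bibitem{lai} K.-W. Lai, V. Muthukumar. Sharp analysis of out-of-distribution error for ``importance-weighted'' estimators in the overparameterized regime. arXiv:2405.06546, 2024.
\bibitem{ms} V. Milman, G. Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\bibitem{rosset} S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. \emph{NeurIPS}, 2003.
\bibitem{dro} S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
\bibitem{sagawa} S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. \emph{ICML}, 2020.
\bibitem{schmidt} L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. \emph{NeurIPS}, 2018.
\bibitem{shmalo} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
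\bibitem{veldanda} A. K. Veldanda et al. Fairness via in-processing in the over-parameterized regime: A cautionary tale. Preprint, 2022.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{vonberg} J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806, 2026.
\bibitem{wald} Y. Wald, G. Yona, U. Shalit, Y. Carmon. Malign overfitting: Interpolation can provably preclude invariance. arXiv:2211.15724, 2022.
\bibitem{wei} C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Setting and Helper Lemmas}\label{app:helpers}

\subsection{Notation}

We use the notation \eqref{eq:notation} and write $X=SU^\top+G$, where $G$ has rows $n_i$. For matrices, $\norm\cdot$ is the operator norm. The matrix $H$ is the orthogonal projection onto $\col S$, so $h_i=H_{ii}\in[0,1]$ and $\sum_ih_i=m$. Since
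\[
M^{-1}=I+\Sigma^{-1},\qquad M=I-(I+\Sigma)^{-1},
\]
we have $\norm{a_i}^2=\norm{s_i}^2+h_i$, $\norm{b_t}^2=\norm t^2-v(t)$ and $\inp{a_i}{b_t}=\inp{s_i}{t}$. This proves \eqref{eq:identity}. Fix a minimizer $t_i\in T_{-y_i}$ in the definition of $\ell_i$, and put
\[
D_i=\norm{a_i-b_{t_i}}=\sqrt{\ell_i+h_i}\le2 .
\]

Let $V=\col Q=\col(X^\top S)$, which has dimension $m$ almost surely. Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. The residual matrix $\Xi=(I-H)X=(I-H)G$ has rows $\xi_i$. Because the columns of $\Lambda$ lie in $\col S$, the matrix $\Xi$ is independent of $(U,Q)$. Also $x_i-\xi_i=X^\top He_i\in V$, so
\begin{equation}\label{eq:res}
P^\perp x_i=P^\perp\xi_i .
\end{equation}

We represent our random vectors as images of deterministic ones. Let $G'$ be an independent $(m+N)\times d$ matrix with i.i.d.\ $\N(0,1/d)$ entries, and define
\[
J:\R^m\oplus\R^N\oplus\R^{m+N}\to\R^d,\qquad J(p,c,c')=Up+G^\top c+G'^\top c' .
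\]
Then $x_i$, $Ut$, $\xi_i$ and $Q$ are the respective images under $J$ of
\[
\bar x_i=(s_i,e_i,0),\qquad \bar t=(t,0,0),\qquad \bar\xi_i=(0,(I-H)e_i,0),\qquad \bar Q=(M^{1/2};\Lambda;0),
\]
where the blocks of $\bar Q$ are stacked vertically. Using $\Lambda^\top\Lambda=(I+\Sigma)^{-1}$, direct multiplication gives
\begin{equation}\label{eq:ideal}
\bar Q^\top\bar Q=I,\quad \bar Q^\top\bar x_i=a_i,\quad \bar Q^\top\bar t=b_t,\quad
\bar\xi_i=\bar x_i-\bar Qa_i,\quad \norm{\bar t-\bar Qb_t}^2=v(t).
\end{equation}

\subsection{Concentration Bounds}

We use L\'evy's inequality \cite[Chapter~2]{ms}. If $\sigma$ is the uniform measure on the unit sphere of $\R^p$, $p\ge3$, and $\phi$ is $1$-Lipschitz with median $\phi_0$, then for $z\ge0$,
\begin{equation}\label{eq:levy}
\max\{\sigma(\phi\ge\phi_0+z),\ \sigma(\phi\le\phi_0-z)\}\le e^{-(p-2)z^2/2}.
\end{equation}
Set $\delta'=\delta^2/(100N)$. In this appendix, $\eps=c\eta$ for any fixed universal constant $c\in(0,1/6]$. For large enough $C_0$, condition \eqref{eq:d} implies
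\begin{equation}\label{eq:dcons}
\sqrt{(m+1)/d}\le\eps,\qquad d-m-2\ge(1-\eta)d,\qquad 2\log(1/\delta')\le\eps^2(d-m-2).
\end{equation}

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:d}. Fix a matrix $B$ with $d$ columns, and a subspace $E'$ of dimension at most $2m+2$ in the domain of $J$. Each of the following holds with probability at least $1-\delta'$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $n\sim\N(0,I_d/d)$, we have $\big|\norm{Bn}-\norm B_F/\sqrt d\big|\le\eps\norm B$.
\item For $u$ uniform on the unit sphere of a fixed subspace of dimension $d-m$, we have $\norm{Bu}\le2\norm B_F/\sqrt d+\eps\norm B$.
\item $\norm G\le1+\sqrt{N/d}+\eps$.
\item Given any $U$, we have $|\inp{Jp}{Jp'}-\inp p{p'}|\le\eps\norm p\norm{p'}$ for all $p,p'\in E'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Gaussian concentration for the $\norm B$-Lipschitz function $n\mapsto\norm{Bn}$, whose second moment is $\norm B_F^2/d$. In (b), Markov's inequality bounds the median by $\norm B_F\sqrt{2/(d-m)}$, and \eqref{eq:levy} applies. Part (c) follows from \cite[Corollary~5.35]{vershynin}: for a $p\times q$ standard Gaussian matrix with $p\ge q$, all singular values lie within $\sqrt q+z$ of $\sqrt p$, and each side fails with probability at most $e^{-z^2/2}$.

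For (d), note that $E'\subseteq\R^m\oplus E''$ with $\dim E''\le2m+2$. In an orthonormal basis of this space, $J=[U,\Gamma]$, where $\Gamma$ has i.i.d.\ $\N(0,1/d)$ entries. We have $U^\top U=I$. The same singular value bound shows that $\norm{U^\top\Gamma}$ and $\norm{\Gamma^\top\Gamma-I}$ are $O(\sqrt{(m+\log(1/\delta'))/d})$ with probability at least $1-\delta'$.
\end{proof}

\subsection{What the Data Reveal About the Signal}

\begin{lemma}\label{lem:geo}
Assume \eqref{eq:d}. On an event $\mathcal E$ of probability at least $1-N\delta'$, the following hold for all $i$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\norm{Q^\top x-b_{t_i}}\le5\eps$, then $\norm{P(x-x_i)}\le D_i+10\eps$.
\item $\big|\norm{P^\perp\xi_i}-\sqrt{1-h_i}\big|\le3\eps$.
\item With probability at least $1-3\delta'$ over fresh noise $n$, the point $x=Ut_i+n$ satisfies
\begin{equation}\label{eq:typical}
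\norm{Q^\top x-b_{t_i}}\le5\eps\qquad\text{and}\qquad\big|\norm{P^\perp x}-1\big|\le\bar v/2+5\eps .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that Lemma~\ref{lem:conc}(d) holds, for every $i$, on the span of $\R^m$, the columns of $\bar Q$, and $\bar x_i$. By \eqref{eq:ideal}, on $\mathcal E$ we have $\norm{Q^\top Q-I}\le\eps$. Hence $\norm Q\le2$, and $\norm{Pz}\le(1+\eps)\norm{Q^\top z}$ for all $z$. We also have
\[
\norm{Q^\top x_i-a_i}\le2\eps,\quad \norm{Q^\top Ut_i-b_{t_i}}\le\eps,\quad \norm{Q^\top\xi_i}\le\eps,\quad\big|\norm{\xi_i}-\sqrt{1-h_i}\big|\le\eps .
\]
Part (a) follows from $(1+\eps)(D_i+7\eps)\le D_i+10\eps$, and part (b) from $\norm{P\xi_i}\le2\eps$.

For (c), the last identity in \eqref{eq:ideal} gives $\norm{P^\perp Ut_i}^2\le\norm{Ut_i-Qb_{t_i}}^2\le\bar v+\eps$. Three applications of Lemma~\ref{lem:conc}(a) give
\[
\norm{Q^\top n}\le4\eps,\qquad 1-2\eps\le\norm{P^\perp n}\le1+\eps,\qquad|\inp{P^\perp Ut_i}{n}|\le\eps .
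\]
The first bound proves the first part of \eqref{eq:typical}. The other two give $1-6\eps\le\norm{P^\perp x}^2\le1+\bar v+6\eps$, which proves the second.
\end{proof}

The next lemma is a version of \cite[Lemma~3]{wald}, with the span of the data replaced by the smaller space $V$.

\begin{lemma}\label{lem:sym}
Condition on $X$ and on the output of the rule. For each fixed $t$, the laws of $P^\perp Ut$ and $P^\perp(Ut+n)$ are invariant under orthogonal maps of $V^\perp$.
\end{lemma}

\begin{proof}
The output is independent of $U$ given $X$. The norm $\norm{SU^\top}_F$ does not depend on $U$, so the posterior density of $U$ with respect to the uniform law is proportional to $\exp(d\operatorname{tr}(U^\top X^\top S))$. This density is unchanged by $U\mapsto OU$ for any orthogonal $O$ that fixes $V$ pointwise. The fresh noise $n$ is independent and isotropic.
\end{proof}

\section{Proofs of the Lower Bounds}

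Throughout this appendix, $\eps=\eta/20$.

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

Let $f(x)=F(Wx)$. Let $V'$ be the projection of the row space of $W$ onto $V^\perp$, and let $P'$ be the orthogonal projection onto $V'$. Then $\dim V'\le k$, and the rows of $W$ lie in $V\oplus V'$.

By Lemma~\ref{lem:sym}, Lemma~\ref{lem:conc}(b,c) and $\norm{t_i}\le1/2$, the following hold with probability at least $1-(2N+1)\delta'\ge1-\delta$: the event $\mathcal E$, the bound on $\norm G$, and
\[
\norm{P'Ut_i}\le\sqrt{k/d}+\eps\quad\text{for all }i .
\]
Suppose that these hold, that $f$ has margins $\gamma$, and that $\Err(f)\le1-\delta$. We show that \eqref{eq:wlb} fails.

Fix $i$. A test point $x=Ut_i+n$ has $f(x)=-y_i$ with probability at least $\delta>4\delta'$. So some such point also satisfies \eqref{eq:typical} and $\norm{P'n}\le\sqrt{k/d}+\eps$. The point $x_i+(P+P')(x-x_i)$ has the same image under $W$ as $x$, and therefore has label $-y_i$. By the margin condition, Lemma~\ref{lem:geo}(a) and \eqref{eq:res},
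\[
\gamma_i\le\big(\norm{P(x-x_i)}^2+\norm{P'(x-x_i)}^2\big)^{1/2}
\le\Big(D_i^2+\big(\norm{P'\xi_i}+2\sqrt{k/d}\big)^2\Big)^{1/2}+12\eps .
\]
Since $12\eps\le\eta$ and $D_i^2=\ell_i+h_i$, this gives
\[
\big[[\gamma_i-\eta]_+^2-\ell_i\big]_+-h_i\le\big(\norm{P'\xi_i}+2\sqrt{k/d}\big)^2 .
\]
We have $\sum_i\norm{P'\xi_i}^2=\norm{(I-H)GP'}_F^2\le k\norm G^2$. Summing over $i$ and using the triangle inequality in $\R^N$,
\[
K(\gamma-\eta)-m\le\big(\sqrt k\norm G+2\sqrt{Nk/d}\big)^2\le k\big(1+\eta+3\sqrt{N/d}\big)^2 .
\]
This contradicts \eqref{eq:wlb}. \qed

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}

We use the geometric Brascamp--Lieb inequality \cite{barthe}, applied to indicator functions times Gaussian densities. It states the following. Let $\Pi_i$ be orthogonal projections on a Euclidean space, let $\beta_i>0$ satisfy $\sum_i\beta_i\Pi_i=I$, and let $Y$ be a centered isotropic Gaussian vector. Then for all measurable sets $C_i$,
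\begin{equation}\label{eq:bl}
\Prob(\Pi_iY\in C_i\text{ for all }i)\le\prod_i\Prob(\Pi_iY\in C_i)^{\beta_i}.
\end{equation}

Both $Q$ and $\Xi$ are functions of $X$, and $\Xi$ is independent of $(U,Q)$. Therefore
\begin{equation}\label{eq:chain}
\Mem\ge I(f;\Xi\mid U,Q)=I(f,U,Q;\Xi)\ge I(f,Q;\Xi).
\end{equation}
We construct an event that is likely under the joint law of $(f,Q)$ and $\Xi$, and very unlikely under the product of their laws.

\paragraph{The event.}
Let $\sigma$ be the uniform measure on the unit sphere of $V^\perp$. Let $\Omega_i$ be the set of points $u$ on this sphere for which there is an $x$ with
\[
f(x)=-y_i,\qquad\norm{Q^\top x-b_{t_i}}\le5\eps,\qquad\norm{P^\perp x-u}\le\bar v/2+5\eps .
\]
This set is determined by $(f,Q)$. It is analytic jointly in $(f,Q,u)$, so all events below are universally measurable. Define $z_i\ge0$ by
\[
z_i^2=\big[[\gamma_i-\eta-\bar v/2]_+^2-\ell_i-2h_i\big]_+ .
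\]
Since $\ell_i\ge-h_i$, we have $z_i^2\le1/4$, and $z_i>0$ implies $h_i<1$. When $h_i<1$, let $u_i=P^\perp\xi_i/\norm{P^\perp\xi_i}$. Our event is
\[
\mathcal A=\big\{\sigma(\Omega_i)\ge\delta'\text{ and }\dist(u_i,\Omega_i)\ge\eps+z_i\text{ for every $i$ with }z_i>0\big\}.
\]

\paragraph{The event is likely under the joint law.}
Let $p_i$ be the probability, over $n$ alone, that the direction of $P^\perp(Ut_i+n)$ lies in $\Omega_i$. If $\mathcal E$ holds and $\Err(f)\le1-\delta$, then Lemma~\ref{lem:geo}(c) gives $p_i\ge\delta-3\delta'\ge\delta/2$. By Lemma~\ref{lem:sym}, $\E[p_i\mid X,f]=\sigma(\Omega_i)$. Markov's inequality and a union bound give
\[
\Prob\big(\text{for some $i$, }\ p_i\ge\delta/2\text{ and }\sigma(\Omega_i)<\delta'\big)\le2N\delta'/\delta .
\]

Next suppose that $\mathcal E$ holds, that $f$ has margins $\gamma$, and that $z_i>0$. Put $\rho_i=\sqrt{1-h_i}$. Take $u\in\Omega_i$ and a corresponding point $x$. By Lemma~\ref{lem:geo}(a,b) and \eqref{eq:res},
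\[
\gamma_i\le\norm{x-x_i}\le\big(D_i^2+\norm{\rho_iu_i-u}^2\big)^{1/2}+\bar v/2+18\eps .
\]
Moreover, $\norm{\rho_iu_i-u}^2=(1-\rho_i)^2+\rho_i\norm{u_i-u}^2\le h_i+\norm{u_i-u}^2$. If $\norm{u_i-u}<\eps+z_i$, we would get
\[
\gamma_i\le(\ell_i+2h_i+z_i^2)^{1/2}+\bar v/2+19\eps=\gamma_i-\eta+19\eps<\gamma_i ,
\]
where the equality uses $z_i>0$. Hence $\dist(u_i,\Omega_i)\ge\eps+z_i$. Altogether,
\[
\Prob(\mathcal A)\ge1-\delta-N\delta'-2N\delta'/\delta\ge1-2\delta .
\]

\paragraph{The event is unlikely under the product law.}
Fix $(f,Q)$ such that $\sigma(\Omega_i)\ge\delta'$ whenever $z_i>0$, and draw $\Xi$ independently. Then each $u_i$ has law $\sigma$. For $i$ with $z_i>0$, the lower tail in \eqref{eq:levy} and \eqref{eq:dcons} show that the median of $\dist(\cdot,\Omega_i)$ is at most $\eps$. The upper tail then gives
\[
\sigma\big(\dist(\cdot,\Omega_i)\ge\eps+z_i\big)\le e^{-(1-\eta)dz_i^2/2}.
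\]
The matrix $\Xi$ is an isotropic Gaussian vector in $(\col S)^\perp\otimes\R^d$. Its row $\xi_i$ is a function of its projection $\Pi_i\Xi$ onto $\operatorname{span}((I-H)e_i)\otimes\R^d$. We have $\norm{(I-H)e_i}^2=1-h_i$ and $\sum_i(I-H)e_ie_i^\top(I-H)=I-H$. So $\sum_i(1-h_i)\Pi_i$ is the identity on $(\col S)^\perp\otimes\R^d$. By \eqref{eq:bl}, the probability of $\mathcal A$ under the product law is at most
\[
p_0=\exp\Big(-(1-\eta)\frac d2\sum_i(1-h_i)z_i^2\Big).
\]

\paragraph{Conclusion.}
The data processing inequality for the indicator of $\mathcal A$ gives
\[
I(f,Q;\Xi)\ge\Prob(\mathcal A)\log(1/p_0)-\log2 .
\]
Finally, $\sum_i(1-h_i)z_i^2\ge\sum_iz_i^2-m\ge K(\gamma-\eta-\bar v/2)-3m$. Together with \eqref{eq:chain}, this proves \eqref{eq:mlb}. \qed

\section{Analysis of Algorithm~\ref{alg}}\label{app:pos}

We prove Proposition~\ref{prop:pos}. Here $\eps=\eta/6$. Since $\gamma_i+\eta\le\gamma_*$ and $\ell_i\ge4\gamma_*^2-\bar v$, we have $g_i\le\bar v\le1/4$. Also $\sum_ig_i=K(\gamma+\eta)$.

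\paragraph{The keys.}
We first show that in both variants,
\begin{equation}\label{eq:keys}
c_i\perp\col S,\qquad\norm{c_i}^2+\tau_i^2\le1,\qquad\alpha_i^2\ge g_i-h_i .
\end{equation}
The first two properties hold by construction. In the noisy variant, $\alpha_i^2=g_i(1-h_i)^2\ge g_i-2g_ih_i\ge g_i-h_i$.

For the narrow variant, the Schur--Horn theorem \cite{horn} implies that any vector in $[0,1]^N$ with integer sum $r$ is the diagonal of a real orthogonal projection of rank $r$. We obtain $\Pi$ by raising the $g_i$ within $[0,1]$ until their sum is $\lceil\sum_ig_i\rceil$. The projection of $e_i$ onto $\col\Pi+\col S=E\oplus\col S$ has squared norm $\alpha_i^2+h_i$. This is at least $\Pi_{ii}\ge g_i$, which proves \eqref{eq:keys}.

\paragraph{The regions contain the required points.}
Take the rows of $G'$ to be the columns of $Z'$ and the vectors $w_i'$. Then $[Z,w_i]=J\bar B_i$ for a deterministic matrix $\bar B_i$. By \eqref{eq:ideal} and \eqref{eq:keys}, the columns of $\bar B_i$ are orthogonal, their squared norms are at most $1+\eps$, and
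\[
\bar B_i^\top\bar x_i=(a_i,\alpha_i),\qquad\bar B_i^\top\bar t=(b_t,0).
\]
Apply Lemma~\ref{lem:conc}(d) to the span of $\R^m$, $\bar x_i$ and the columns of $\bar B_i$. With probability at least $1-N\delta'\ge1-\delta$, for all $i$ and all $t\in T$,
\[
\norm{\Phi_i}\le1+\eps,\qquad\norm{\Phi_i(x_i)-(a_i,\alpha_i)}\le2\eps,\qquad\norm{\Phi_i(Ut)-(b_t,0)}\le\eps .
\]
On this event, $A_i$ contains the ball of radius $\gamma_i$ about $x_i$. By Lemma~\ref{lem:conc}(a) and \eqref{eq:dcons} with tolerance $\eps/4$, fresh noise satisfies $\max_j\norm{\Phi_j(n)}\le\eps$ with probability at least $1-\delta$. For such noise, $Ut+n\in B_t$.

\paragraph{Regions with opposite labels are disjoint.}
There are three cases.
\begin{enumerate}[leftmargin=*]
\item For $A_i$ and $A_j$, consider the shared coordinates $Z^\top x$. Since $M^{-1}\succeq I$,
\[
\norm{a_i-a_j}\ge\norm{s_i-s_j}\ge2\gamma_*\ge\gamma_i+\gamma_j+12\eps .
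\]
The radii sum to $\gamma_i+\gamma_j+6\eps$.
\item For $B_t$ and $B_{t'}$, we have $\norm{b_t-b_{t'}}\ge\Delta\ge6\eps$. The radii sum to $4\eps$.
\item For $A_i$ and $B_t$, consider the coordinates $\Phi_i(x)$. By \eqref{eq:identity} and \eqref{eq:keys},
\[
\norm{(a_i,\alpha_i)-(b_t,0)}^2\ge(\ell_i+h_i)+(g_i-h_i)\ge(\gamma_i+6\eps)^2 .
\]
The radii sum to $\gamma_i+5\eps$.
\end{enumerate}
The output therefore gives every region its own label. It has margins $\gamma$ and $\Err\le\delta$.

\paragraph{Width.}
In the narrow variant, the columns of $Z$ and all the keys lie in $V+X^\top E$. This space has dimension at most $m+\lceil K(\gamma+\eta)\rceil$. We let the rows of $W$ span it.

The three cases above remain valid if every radius grows by $\eps/3$. We may use this slack to replace $T_{\pm1}$ by finite nets and the balls by slightly larger polytopes. The regions of each label $y$ then form a finite union of polyhedra. This union is the zero set of a nonnegative function $\phi_y$ built from affine functions of $Wx$ by finitely many maxima and minima. So $\phi_{-1}-\phi_{+1}$ is a ReLU network in $Wx$ whose sign has the same guarantees.

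\paragraph{Memorization.}
In the noisy variant, the output is described by $(Z,w_1,\dots,w_N)$. These variables are independent given $(X,U)$, so
\[
\Mem\le I(Z;X\mid U)+\sum_iI(w_i;X\mid U).
\]
Given $U$, each term is the mutual information of a Gaussian channel with Gaussian input. Since $\Lambda^\top\Lambda\preceq I$ and $\norm{c_i}^2\le g_i$,
\begin{align*}
I(Z;X\mid U)&=\tfrac d2\log\det\big(I+\Lambda^\top\Lambda/\eps\big)\le\tfrac{md}2\log(1+6/\eta),\\
I(w_i;X\mid U)&=\tfrac d2\log\Big(1+\frac{\norm{c_i}^2}{1-g_i}\Big)\le\frac d2\cdot\frac{g_i}{1-\bar v}.
\end{align*}
Summing gives \eqref{eq:mub}. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 are Propositions~\ref{prop:width}--\ref{prop:pos}, since $\gamma_*\le1/2$.

For part 1, run the noisy variant with $w_i=0$ and $\alpha_i=0$. Keep only the regions $B_t$ to get small error, or only the regions $A_i$ to get the margins. The analysis in Appendix~\ref{app:pos} applies, because its first two disjointness cases do not use the keys. The output depends on $x$ only through $Z^\top x$, so it has width $m$ and $\Mem\le I(Z;X\mid U)$.

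Finally, consider the classifier that predicts $+1$ exactly when $U^\top x$ is closer to $T_{+1}$ than to $T_{-1}$. It predicts $y(t)$ whenever $\norm{U^\top x-t}<\gamma_*$. By Lemma~\ref{lem:conc}(a), each training or test noise vector satisfies $\norm{U^\top n}<\eta$ with probability at least $1-\delta'$. So this classifier has $\Err\le\delta$, and it has margins $\gamma$ with probability at least $1-\delta$.
\end{proof}

\begin{lemma}\label{lem:two}
In the two-environment problem with $\theta_1=1$ and $\theta_2\in[-1,1)$, every example from environment $1$ has $\ell_i\le4\kappa r_c^2$ and $h_i\le1/N_1$. Consequently, for a common margin $\gamma\ge0$,
\[
N_1(\gamma^2-4\kappa r_c^2)\le K(\gamma)\le N\gamma^2+2 .
\]
\end{lemma}

\begin{proof}
By symmetry, let $s_i=(r_c,r_s)$. Take $t=(-r_c,r_s)$, the code of class $-1$ at $\theta=-1$. Then $\norm{s_i-t}^2=4r_c^2$. The vector $w=(r_s,-r_c)$ is orthogonal to all codes from environment $1$. By the Cauchy--Schwarz inequality,
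\[
v(t)\ge\frac{\inp wt^2}{w^\top(I+\Sigma)w}
=\frac{4r_c^2r_s^2}{r_s^2+r_c^2+N_2(1-\theta_2)^2r_c^2r_s^2}=\frac{4r_c^2}{1+\kappa}.
\]
Hence $\ell_i\le4\kappa r_c^2$. The bound on $h_i$ follows from $\Sigma\succeq N_1s_is_i^\top$. The upper bound on $K$ follows from $\ell_j\ge-h_j$ and $\sum_jh_j=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The parameters give $\gamma_*=2\gamma$, $\kappa\le1/32$ and $\bar v\le r_c^2+r_s^2\le0.26\gamma$. Thus $4\kappa r_c^2\le\gamma^2/2$. For sufficiently small $\eta$, Lemma~\ref{lem:two} yields
\[
K(\gamma-\eta)\ge N_1\big((\gamma-\eta)^2-\gamma^2/2\big),\qquad
K(\gamma-\eta-\bar v/2)\ge N_1\gamma^2/4,\qquad K(\gamma+\eta)\le N\gamma^2+3 ,
\]
where we used $0.87^2-1/2>1/4$. Parts 2 and 3 follow from Theorem~\ref{thm:main} with $\delta=0.01$, by taking $\eta$ small and then $d$ large.

For part 1, let $\hat\mu_e$ be the average of $y_ix_i$ over environment $e$, and let $w=\hat\mu_2-\theta_2\hat\mu_1$. Then $w$ equals $(1-\theta_2)\mu_c$ plus independent isotropic Gaussian noise of bounded expected norm. As $d\to\infty$, we have $\inp w{\mu_c+\theta\mu_s}\to(1-\theta_2)r_c^2>0$ in probability, uniformly in $\theta\in[-1,1]$. Test noise contributes variance $\norm w^2/d$, so $\Err\to0$ in probability. The classifier $\mu_c$ also has $\Err\to0$, and its margin tends to $2\gamma$ in probability. Hence the maximum-margin linear rule attains margin $\gamma$.
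\end{proof}

\section{Proofs for ReLU Networks}\label{app:relu}

\subsection{Proof of Proposition~\ref{prop:patch}}

We have $XX^\top\succeq G(I-UU^\top)G^\top$ and $m\le N\le d/100$. The singular value bound in the proof of Lemma~\ref{lem:conc} gives $XX^\top\succeq I/2$ with probability at least $1-e^{-d/200}$. Assume that this holds.

Split each class into as few blocks as possible, each of size at most $b=\lfloor1/(16\gamma^2)\rfloor$. There are at most $N/b+2\le32N\gamma^2+2$ blocks, and at most two if $\gamma\le1/(4\sqrt N)$. Draw independent uniform signs $\omega_i$. For a block $\mathcal B$ with label $y_{\mathcal B}$, set
\[
u_{\mathcal B}=X^\top(XX^\top)^{-1}\sum_{i\in\mathcal B}\omega_ie_i,\qquad\text{and let}\qquad
\psi(x)=\varphi(x)+\beta\sum_{\mathcal B}y_{\mathcal B}\big[\,|\inp{u_{\mathcal B}}x|-\tfrac12\,\big]_+ .
\]
Here $\beta$ is larger than seven times the maximum of $|\varphi|$ over the balls of radius $\gamma$ about the training inputs. Each summand is a combination of two ReLU units.

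The value $|\inp{u_{\mathcal B}}{x_i}|$ is $1$ for $i\in\mathcal B$ and $0$ otherwise. Also $\norm{u_{\mathcal B}}^2\le2|\mathcal B|$, so $\gamma\norm{u_{\mathcal B}}\le8^{-1/2}$. Within distance $\gamma$ of $x_i$, the bracket for the block containing $i$ is therefore at least $1/2-8^{-1/2}>1/7$, and all other brackets vanish. So $\sign\psi$ has margin $\gamma$.

Averaging over the signs,
\[
\E\sum_{\mathcal B}\norm{U^\top u_{\mathcal B}}^2=\norm{U^\top X^\top(XX^\top)^{-1}}_F^2\le2m .
\]
By Markov's inequality, with probability at least $1-32mR^2$ we have $|\inp{u_{\mathcal B}}{Ut}|\le1/4$ for all $\mathcal B$ and all $t\in T$. In that case $\psi(Ut+n)=\varphi(Ut+n)$, unless $|\inp{u_{\mathcal B}}n|>1/4$ for some $\mathcal B$. There are at most $N$ blocks and $\norm{u_{\mathcal B}}^2\le2N$, so this has probability at most $2Ne^{-d/(64N)}$. \qed

\subsection{Proof of Proposition~\ref{prop:wd}}

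For a network with $q>0$, define its \emph{Frobenius margin} by $\gamma_F=q/\prod_l\norm{W_l}_F$.

\begin{lemma}\label{lem:frob}
Assume \eqref{eq:d}. For any rule that outputs a ReLU network $\varphi$, the following holds with probability at least $1-\delta$. If $q>0$ and $\Err(\sign\varphi)\le1-\delta$, then
\[
\sum_i[\gamma_F-\eta-D_i]_+^2\le\big(1+\eta+\sqrt{N/d}\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\eps=\eta/20$ and $W=W_1/\norm{W_1}_F$. Then $|\varphi(x)-\varphi(x')|\le\norm{W(x-x')}\prod_l\norm{W_l}_F$. As in Appendix~\ref{app:width}, with probability at least $1-\delta$ we have $\mathcal E$, the bound on $\norm G$, and $\norm{WP^\perp Ut_i}\le2\eps$ for all $i$.

If $\Err(\sign\varphi)\le1-\delta$, then for each $i$ there is a point $x=Ut_i+n$ that satisfies \eqref{eq:typical}, $\norm{WP^\perp n}\le2\eps$ and $y_i\varphi(x)\le0$. Therefore
\[
\gamma_F\le\norm{W(x-x_i)}\le D_i+\norm{WP^\perp\xi_i}+14\eps .
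\]
The claim follows from $\sum_i\norm{WP^\perp\xi_i}^2\le\norm G^2\norm W_F^2=\norm G^2$.
\end{proof}

By assumption, we can choose $r<r_c$ and $\gamma_0$ with
\begin{equation}\label{eq:gap}
2\sqrt\kappa\,r_c+2/\sqrt{N_1}<\gamma_0<2^{-L/2}r .
\end{equation}
We show that minimizers have $\gamma_F\ge\gamma_0$, using the regularization path argument of \cite{rosset,wei}.

Let $w=\mu_c/r_c$. With probability tending to one, $y_i\inp w{x_i}\ge r$ for all $i$. Define $a>0$ by $a^Lr=\log(1/\lambda)$. Since $z=[z]_+-[-z]_+$, the score $a^L\inp wx$ is computed by a network with two active units in each hidden layer and $\norm{W_l}_F^2=2a^2$ for all $l$. Its objective is at most $\lambda(C+2La^2)$. Every global minimizer thus satisfies
\[
\sum_l\norm{W_l}_F^2\le C+2La^2,\qquad c\log(1+e^{-q})\le\lambda(C+2La^2).
\]
Let $\lambda\to0$. By the AM--GM inequality, the first bound gives $\prod_l\norm{W_l}_F\le(1+o(1))2^{L/2}\log(1/\lambda)/r$. The second gives $q\ge(1-o(1))\log(1/\lambda)$. The $o(1)$ terms depend only on $c,C,L$ and $r$. So $\gamma_F\ge\gamma_0$ for all $\lambda$ below some $\lambda_0$ that does not depend on $d$ or on the widths.

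Now fix $\lambda<\lambda_0$ and any $\delta\in(0,1/4]$. By Lemma~\ref{lem:two}, the $N_1$ examples from environment $1$ have $D_i\le2\sqrt\kappa\,r_c+1/\sqrt{N_1}$. The conclusion of Lemma~\ref{lem:frob} would then give
\[
\gamma_0\le2\sqrt\kappa\,r_c+\eta+\frac{2+\eta+\sqrt{N/d}}{\sqrt{N_1}},
\]
which contradicts \eqref{eq:gap} for small $\eta$ and large $d$. Hence $\Err(\sign\varphi)>1-\delta$ with probability at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, the proposition follows. \qed

\end{document}
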